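\documentclass{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\uh}{\upharpoonright}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\KM}{\mathit{KM}}
\newcommand{\Cf}{\operatorname{C}_f}
\newcommand{\Pf}{\operatorname{P}_f}
\DeclareMathOperator{\cdim}{cdim}
\DeclareMathOperator{\Cp}{Cap}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Energy randomness and Kellogg's theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kellogg's theorem says that a closed set is regular, in the sense of potential theory, at all of its points outside a set of capacity zero. We ask how random a point of an effectively closed set must be in order to be regular, and we show that energy randomness is enough. This holds in Cantor space for $s$-energy with $s\in(0,1)$ computable, and in $\R^d$, $d\geq2$, for the Dirichlet problem in bounded effectively open domains. In both settings, the square of the Green function is bounded by a constant times a tail of the potential of a priori probability. It follows that the Green function of such a domain has H\"older exponent at least $(\cdim x-d+2)/2$ at each boundary point $x$. This value is attained for every computable dimension in $[d-2,d]$. If $x$ does not compute $\emptyset'$, then the exponent is at least $\cdim x-d+2$.
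\end{abstract}

\maketitle

\section{Introduction}

Algorithmic randomness makes it possible to say at which individual points an ``almost everywhere'' theorem holds. One restricts the theorem to effective objects and asks how much randomness a point needs in order to avoid every exceptional set. In potential theory the exceptional sets have capacity zero, and the matching notion is \emph{energy randomness}: Martin-L\"of randomness for some measure of finite energy. Diamondstone and Kjos-Hanssen \cite{DK} introduced it in their study of random closed sets. Miller and Rute \cite{MR} proved that, for computable $s\in(0,1)$, a sequence $X\in2^\omega$ is $s$-energy random exactly when
\begin{equation}\label{eq:MR}
\sum_{n\in\omega}2^{sn-\KM(X\uh n)}<\infty,
\end{equation}
where $\KM$ is a priori complexity.

A basic theorem with an exceptional set of capacity zero is due to Kellogg \cite{Kel} in the plane and to Evans \cite{Ev} in space. A point of a closed set is \emph{regular} if the equilibrium potential of the set equals $1$ there. On the boundary of a domain, these are the points at which solutions of the Dirichlet problem attain their continuous boundary data. Kellogg's theorem states that the irregular points have capacity zero.

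Which points are regular for every \emph{effectively} closed set that contains them? The classical theorem does not supply an effective test. Irregularity is defined from the equilibrium measure, and Miller and Rute \cite[Section~5]{MR} observed that the natural approximations to equilibrium measures are not monotone. The analogous question about measure also gives reason for doubt. Bienvenu, H\"olzl, Miller, and Nies \cite{BHMN} showed that every Turing complete Martin-L\"of random has lower density zero in some $\Pi^0_1$-class containing it. Our main result is that Kellogg's theorem needs no extra randomness.

\begin{thm}\label{thm:cantor}
Let $s\in(0,1)$ be computable. Every $s$-energy random member of a $\Pi^0_1$-class $P\subseteq2^\omega$ is a regular point of $P$ for $s$-capacity.
\end{thm}

We derive this from an inequality. If $g_P$ is the Green function of $P$, which tends to $0$ precisely along the regular points, then
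\[
g_P(X\uh N)^2\leq C\sum_{n\geq N}2^{sn-\KM(X\uh n)}\qquad\text{for all $X\in P$ and all $N$.}
\]
Theorem~\ref{thm:main} proves this for more general kernels. Section~\ref{sec:limits} shows that the square is necessary, and that computable randomness cannot replace energy randomness.

The same method applies to the Laplace equation. Let $G$ be the Green function of a bounded domain $D\subseteq\R^d$, with a fixed pole. For $x\in\partial D$, let $\beta(D,x)$ be the supremum of the $\beta\geq0$ such that $G(y)=O(|y-x|^\beta)$ as $y\to x$. Energy in $\R^d$ means Newtonian energy, or logarithmic energy if $d=2$. We write $\cdim$ for constructive dimension.

\begin{thm}\label{thm:euclid}
Let $d\geq2$, let $D\subseteq\R^d$ be a bounded effectively open domain, and let $x\in\partial D$.
\begin{enumerate}
\item If $x$ is energy random, then $x$ is regular for the Dirichlet problem in $D$.
\item $\beta(D,x)\geq(\cdim x-d+2)/2$.
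\item If $x$ does not compute $\emptyset'$, then $\beta(D,x)\geq\cdim x-d+2$.
\end{enumerate}
For every computable $\alpha\in[d-2,d]$, there are such $D$ and $x$ with $\cdim x=\alpha$ and with equality in \textup{(2)}.
\end{thm}

These results have two further points of interest. First, Miller and Rute read the series \eqref{eq:MR} as the potential of the universal semimeasure and asked what such a potential means. We find that its tails control the boundary behavior of all effectively closed sets. Second, the factor $1/2$ comes from the process of enumeration. For a single domain, the points with exponent at most $\beta$ have Hausdorff dimension at most $d-2+\beta$, which matches (3). A boundary that moves as the domain is enumerated can sweep out more points, and only Turing complete points can take advantage of this.

The closest classical result we know is the theorem of Kr\'al and Netuka \cite{KN} that the strict fine maxima of a Borel function form a polar set; see also Fitzsimmons \cite{Fi}. It can be read as Kellogg's theorem for a nested family of sets. It provides neither a test nor a rate, and Corollary~\ref{cor:nested} is a quantitative counterpart. On the effective side, Binder, Braverman, Rojas, and Yampolsky \cite{BBRY} showed that the harmonic measure of a computable domain need not be computable (see also \cite{BGRY}). Franklin, Rodriguez, and Rojas \cite{FRR} characterized Schnorr and Martin-L\"of randomness by radial limits of Poisson integrals in the half-plane, where the domain is fixed and the data vary. We know of no earlier work relating the regularity of a boundary point to its complexity.

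\section{Energy randomness}

We use standard facts about randomness from \cite{DH}, and randomness for noncomputable measures as in \cite{DM}. The empty string is $\lambda$, the universal left-c.e.\ semimeasure is $\M$, and $\KM=-\log_2\M$. If $X$ is random for a computable measure $\nu$, then $\M(X\uh n)\asymp\nu[X\uh n]$. Here $\asymp$ is equality up to constant factors. The letters $C$ and $c$ denote positive constants that may change from line to line.

Through Section~\ref{sec:limits}, we assume that $f\colon\omega\to[0,\infty)$ is computable with infinite support, and that $|f|=\sum_nf(n)2^{-n}$ is finite and computable. Put $f_k(n)=f(n+k)$. The numbers $|f_k|$ are positive and uniformly computable. We do not need the amicability assumption of \cite{MR}.

\begin{defn}
The \emph{$f$-potential} of a finite measure $\mu$ on $2^\omega$ is $\Pf\mu(X)=\sum_nf(n)\mu[X\uh n]$. A sequence is \emph{$f$-energy random} if it is random for some $\mu$ with $\int\Pf\mu\,d\mu<\infty$. The \emph{$f$-capacity} $\Cf(U)$ of a set $U$ is the infimum of $\mu(2^\omega)$ over all $\mu$ with $\Pf\mu\geq1$ on $U$.
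\end{defn}

The case $f(n)=2^{sn}$ gives $s$-energy randomness and $s$-capacity. We quote two results.

\begin{thm}[{\cite[Corollary~3.6 and Theorem~4.8]{MR}}]\label{thm:quoted}\leavevmode
\begin{enumerate}
\item If $X$ is $f$-energy random, then $\sum_nf(n)\M(X\uh n)<\infty$.
\item \textup{(Rute)} $X$ fails to be $f$-energy random if and only if $X\in\bigcap_nU_n$ for a computable sequence of $\Sigma^0_1$-classes with $\Cf(U_n)\leq2^{-n}$.
\end{enumerate}
\end{thm}

\section{Capacity and regularity}

For closed $P\subseteq2^\omega$, let $q_P(\sigma)$ be the $f_{|\sigma|}$-capacity of $\{Y\colon\sigma Y\in P\}$. Thus $q_P(\lambda)=\Cf(P)$. By \cite[Lemmas~4.2 and~4.3]{MR}, $q_P(\sigma)$ is monotone in $P$, equals $0$ if $[\sigma]$ misses $P$, and equals $1/|f_{|\sigma|}|$ if $[\sigma]\subseteq P$. Moreover, with $n=|\sigma|$ and $z=q_P(\sigma0)+q_P(\sigma1)$,
\begin{equation}\label{eq:rec}
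q_P(\sigma)=\frac{z}{1+f(n)z},\qquad\text{so}\qquad1-f(n)q_P(\sigma)=\frac1{1+f(n)z}.
\end{equation}
These are the series and parallel laws for an electrical network on a tree \cite{LP}. They show that $q_P$ is uniformly computable for clopen $P$.

\begin{defn}
The \emph{Green function} and the \emph{equilibrium measure} of $P$ are
\[
g_P(\sigma)=\prod_{n<|\sigma|}\bigl(1-f(n)q_P(\sigma\uh n)\bigr),\qquad\mu_P[\sigma]=g_P(\sigma)q_P(\sigma).
\]
A point $X\in P$ is \emph{regular} for $P$ if $g_P(X\uh N)\to0$.
\end{defn}

By \eqref{eq:rec}, $\mu_P$ is a measure on $P$ of total mass $\Cf(P)$. Induction on $N$ gives
\begin{equation}\label{eq:green}
g_P(X\uh N)=1-\sum_{n<N}f(n)\mu_P[X\uh n].
\end{equation}
So $X$ is regular if and only if $\Pf\mu_P(X)=1$. Since every factor of $g_P$ lies in $(0,1]$, this is also equivalent to \emph{Wiener's criterion} $\sum_nf(n)q_P(X\uh n)=\infty$. Note that $Q\subseteq P$ implies $g_Q\geq g_P$.

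\begin{lem}\label{lem:basic}\leavevmode
\begin{enumerate}
\item Interior points of $P$ are regular.
\item If closed sets $P_t$ decrease to $P$, then $g_{P_t}(\sigma)\to g_P(\sigma)$ for every $\sigma$.
\end{enumerate}
\end{lem}
\begin{proof}
At an interior point, the $n$th factor of $g_P$ is eventually $1-f(n)/|f_n|=|f_{n+1}|/(2|f_n|)$. The product telescopes to a constant times $2^{-N}|f_N|=\sum_{n\geq N}f(n)2^{-n}$, which tends to $0$.

For (2), suppose that $\Pf\mu\geq1$ on $P$. The open set where $(1+\varepsilon)\Pf\mu>1$ contains $P$, so it contains some $P_t$. Hence $\Cf(P_t)\to\Cf(P)$. The same argument shows that $q_{P_t}(\sigma)\to q_P(\sigma)$ for every $\sigma$.
\end{proof}

Our main tool is the capacity lost when a cylinder is deleted:
\[
\delta(P,\sigma)=\Cf(P)-\Cf(P\smallsetminus[\sigma]).
\]
The next lemma is a tree version of Hadamard's variational formula. It is the source of the square in our estimates.

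\begin{lem}\label{lem:hadamard}
For closed $P$, we have $\delta(P,\sigma)=g_P(\sigma)\,g_{P\smallsetminus[\sigma]}(\sigma)\,q_P(\sigma)$. Consequently,
\begin{enumerate}
\item $\delta(P,\sigma)\geq g_P(\sigma)^2q_P(\sigma)$, and
\item if $L\subseteq P$ is closed and $L\cap[\sigma]=P\cap[\sigma]$, then $\delta(L,\sigma)\geq\delta(P,\sigma)$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $Q=P\smallsetminus[\sigma]$, and suppose that $\tau i\preceq\sigma$. The sets $P$ and $Q$ agree on the sibling of $\tau i$. By \eqref{eq:rec} and the identity
\[
\frac z{1+az}-\frac{z'}{1+az'}=\frac{z-z'}{(1+az)(1+az')},
\]
applied with $a=f(|\tau|)$, we get
\[
q_P(\tau)-q_Q(\tau)=\bigl(1-aq_P(\tau)\bigr)\bigl(1-aq_Q(\tau)\bigr)\bigl(q_P(\tau i)-q_Q(\tau i)\bigr).
\]
Iterate along $\sigma$ and use $q_Q(\sigma)=0$. Both consequences follow because a smaller set has a larger Green function.
\end{proof}

\section{How effective is the equilibrium measure?}

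As a $\Pi^0_1$-class is approximated, its equilibrium mass can enter a cylinder and later leave it. The quantity $\delta$ also rises and falls. The key fact is that its peak values on disjoint cylinders have a bounded sum, even when the peaks occur at different stages.

\begin{lem}\label{lem:packing}
If $P_1\supseteq\dots\supseteq P_m$ are closed and $\sigma_1,\dots,\sigma_m$ are pairwise incomparable, then $\sum_i\delta(P_i,\sigma_i)\leq\Cf(P_1)$.
\end{lem}
\begin{proof}
Let $L_i=\bigcup_{j\geq i}(P_j\cap[\sigma_j])$, with $L_{m+1}=\emptyset$. Then $L_i\subseteq P_i$, the two sets agree on $[\sigma_i]$, and $L_i\smallsetminus[\sigma_i]=L_{i+1}$. By Lemma~\ref{lem:hadamard}(2),
\[
\delta(P_i,\sigma_i)\leq\Cf(L_i)-\Cf(L_{i+1}).
\]
The sum telescopes to $\Cf(L_1)\leq\Cf(P_1)$.
\end{proof}

\begin{lem}\label{lem:dominate}
Let $\{P_t\}$ be a computable sequence of clopen sets, either increasing or decreasing. There is a $C$ such that $\delta(P_t,\sigma)\leq C\,\M(\sigma)$ for all $t$ and $\sigma$.
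\end{lem}
\begin{proof}
Let $\rho(\sigma)$ be the supremum of the finite sums $\sum_i\delta(P_{t_i},\sigma_i)$, where the $t_i$ are arbitrary and the $\sigma_i\succeq\sigma$ are pairwise incomparable. Then $\rho$ is left-c.e.\ and $\rho(\sigma)\geq\rho(\sigma0)+\rho(\sigma1)$. After reordering the terms, Lemma~\ref{lem:packing} gives $\rho(\lambda)\leq1/|f|$. So a constant multiple of $\rho$ is a left-c.e.\ semimeasure, and $\delta(P_t,\sigma)\leq\rho(\sigma)\leq C\,\M(\sigma)$.
\end{proof}

\begin{rem}
Since $|f_{|\sigma|}|\,q_{P_t}(\sigma)\leq1$, Lemmas~\ref{lem:hadamard}(1) and~\ref{lem:dominate} give
\[
|f_{|\sigma|}|\,\mu_{P_t}[\sigma]^2\leq C\,\M(\sigma).
\]
This passes to the limit. So although the equilibrium measure of a $\Sigma^0_1$- or $\Pi^0_1$-class is not approximated from below, $\M$ does dominate its suitably scaled square.
\end{rem}

We can now prove the main inequality. Theorem~\ref{thm:cantor} is the case $f(n)=2^{sn}$.

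\begin{thm}\label{thm:main}
Assume that $f$ is computable with infinite support and that $|f|$ is finite and computable. For every $\Pi^0_1$-class $P$ there is a $C$ such that, for all $X\in P$ and all $N$,
\[
g_P(X\uh N)^2\leq C\sum_{n\geq N}f(n)\M(X\uh n).
\]
In particular, every $f$-energy random member of $P$ is regular for $P$.
\end{thm}
\begin{proof}
Let $\{P_t\}$ be a computable sequence of clopen sets decreasing to $P$. Fix $t$, and write $g_n=g_{P_t}(X\uh n)$ and $q_n=q_{P_t}(X\uh n)$. Since $g_{n+1}=(1-f(n)q_n)g_n$, Lemmas~\ref{lem:hadamard}(1) and~\ref{lem:dominate} give
\[
g_n^2-g_{n+1}^2\leq2f(n)g_n^2q_n\leq2f(n)\delta(P_t,X\uh n)\leq Cf(n)\M(X\uh n).
\]
The point $X$ is interior to $P_t$, so $g_n\to0$. Summing over $n\geq N$ proves the inequality for $P_t$, with $C$ independent of $t$, $X$, and $N$. Now let $t\to\infty$ and use Lemma~\ref{lem:basic}(2). The last assertion follows from Theorem~\ref{thm:quoted}(1).
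\end{proof}

\section{Can the theorem be improved?}\label{sec:limits}

\subsection*{The square}
The inequality of Theorem~\ref{thm:main} can be tight.

\begin{prop}
Let $f(n)=2^{sn}$, where $s\in(0,1)$ is computable. There are a $\Pi^0_1$-class $P$, an $s$-energy random $X\in P$, and $c>0$ such that, for infinitely many $N$,
\[
g_P(X\uh N)^2\geq c\sum_{n\geq N}2^{sn}\M(X\uh n).
\]
\end{prop}
\begin{proof}
Here $|f_n|=2^{sn}/(1-2^{s-1})$. Let $A_\sigma$ consist of the sequences that extend $\sigma$ or lie to its right, and let $B_\sigma=A_\sigma\smallsetminus[\sigma]$. Then $\nu[\sigma]=\Cf(A_\sigma)-\Cf(B_\sigma)$ defines a computable measure. We claim that
\begin{equation}\label{eq:nu}
\nu[\sigma]\asymp2^{-s|\sigma|}g_Q(\sigma)^2\qquad\text{for all closed $Q$ with $B_\sigma\subseteq Q\subseteq A_\sigma$.}
\end{equation}
Drop the subscript $\sigma$ and let $n=|\sigma|$. On cylinders disjoint from $[\sigma]$, we have $q_A=q_B$ and $g_A\leq g_B$, hence $\mu_A\leq\mu_B$. Therefore $\mu_A[\tau]-\mu_B[\tau]\leq\mu_A[\sigma]$ for $\tau\prec\sigma$. By \eqref{eq:green},
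\[
g_B(\sigma)-g_A(\sigma)\leq\frac{g_A(\sigma)}{|f_n|}\sum_{k<n}2^{sk}\leq Cg_A(\sigma).
\]
As $g_A\leq g_Q\leq g_B$, the claim follows from Lemma~\ref{lem:hadamard}.

Let $X$ be the leftmost member of a nonempty $\Pi^0_1$-class of $\nu$-randoms. The set $P$ of sequences lexicographically at least $X$ is a $\Pi^0_1$-class. By \eqref{eq:nu},
\begin{equation}\label{eq:tight}
2^{sn}\M(X\uh n)\asymp g_P(X\uh n)^2.
\end{equation}

Each factor of a Green function is at least $2^{s-1}$. Applying \eqref{eq:nu} to both $\sigma$ and $\sigma i$ with $Q=A_{\sigma i}$, we get $\nu[\sigma i]\geq c\nu[\sigma]$ for $i=0,1$. So $\nu[X\uh n]$ decays exponentially. Hence $\cdim X>0$, and the zeros of $X$ have positive lower frequency. If $X(n)=0$, then $[(X\uh n)1]\subseteq P$, and by \eqref{eq:rec} the $n$th factor of $g_P$ is at most a fixed constant less than $1$. Thus $g_P(X\uh n)$ decays exponentially.

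By \eqref{eq:tight}, so does $T_N=\sum_{n\geq N}2^{sn}\M(X\uh n)$. In particular, $X$ is $s$-energy random by \eqref{eq:MR}. For some $\theta<1$, we must have $T_{N+1}\leq\theta T_N$ infinitely often. For these $N$, \eqref{eq:tight} gives $g_P(X\uh N)^2\geq c(T_N-T_{N+1})\geq c(1-\theta)T_N$.
\end{proof}

\subsection*{The randomness assumption}
Call $X$ a \emph{Kellogg point} if it is regular for every $\Pi^0_1$-class containing it. A $1$-generic is interior to every such class, so not all Kellogg points are energy random. (The same obstacle arises for density \cite{BHMN}.) There are, however, two natural converses to Theorem~\ref{thm:main}.

\begin{prop}\leavevmode
\begin{enumerate}
\item A sequence of hyperimmune-free degree is a Kellogg point if and only if it is $f$-energy random.
\item Let $h\colon\omega\to\omega$ be computable, with $h(0)=0$ and $h(n+1)-h(n)\in\{0,1\}$. Every $X$ with $\KM(X\uh n)\geq h(n)-O(1)$ is a Kellogg point if and only if $\sum_nf(n)2^{-h(n)}<\infty$.
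\end{enumerate}
\end{prop}
\begin{proof}
Both ``if'' directions follow from Theorem~\ref{thm:main}. For the others, note that $\Cf(P)=0$ implies $g_P\equiv1$, so that no point of $P$ is regular.

In (1), suppose that $X\in\bigcap_nU_n$ as in Theorem~\ref{thm:quoted}(2). The stage at which $X$ enters $U_n$ is computable from $X$, so it is bounded by a computable function $b$. The stage $b(n)$ approximations to the sets $U_n$ intersect in a $\Pi^0_1$-class of capacity zero that contains $X$.

In (2), let $P$ be the class of $Y$ such that $Y(n)=0$ whenever $h(n+1)=h(n)$. It carries a computable measure $\mu$ with $\mu[Y\uh n]=2^{-h(n)}$ for $Y\in P$. If the series diverges, then $\Pf\mu=\infty$ on $P$, so $\Cf(P)=0$. Any $\mu$-random lies in $P$ and satisfies the complexity bound.
\end{proof}

Classes of capacity zero do not account for all irregular points. The sequence below is computably random, so it does not even lie in a $\Pi^0_1$-class of measure zero. We use the usual device of guessing which martingales are total.

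\begin{prop}
Let $f(n)=2^{sn}$, where $s\in(0,1)$ is computable. Some computably random sequence is not a Kellogg point.
\end{prop}
\begin{proof}
Let $\{N_e\}$ be an effective list of partial computable functions whose total members are exactly the computable positive rational-valued martingales. We build $P$ by running tasks $(e,\sigma,N)$, where $N$ is partial computable and $N(\sigma)<1$. The first task is $(0,\lambda,1/2)$.

A task searches for distinct $\tau_0,\tau_1\succeq\sigma$ of a common length $\ell$ such that $N$ converges to values below $1$ on the paths from $\sigma$ to both $\tau_i$, and
\[
\frac2{|f_\ell|}\sum_{n\leq b}f(n)\leq2^{-e},
\]
where $b$ is the length of the longest common prefix of $\tau_0$ and $\tau_1$. On finding them, it removes $[\sigma]\smallsetminus([\tau_0]\cup[\tau_1])$ from $P$ and starts $(e+1,\tau_0,N)$. If $N_e(\tau_1)$ converges, it also starts $(e+1,\tau_1,N+\varepsilon N_e)$ for a sufficiently small rational $\varepsilon>0$.

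If $N$ is a total martingale, then the search succeeds. Indeed, $N$ stays below $1$ on a positive measure set of extensions of $\sigma$, and $|f_\ell|\to\infty$. Let $X$ follow $\tau_1$ at step $e$ if $N_e$ is total, and $\tau_0$ otherwise. Then $X\in P$, and every total $N_e$ is bounded along $X$. So $X$ is computably random.

Let $b_e$ and $\ell_e$ be the values found at step $e$ along $X$, and put $b_{-1}=-1$. For $b_{e-1}<n\leq b_e$, the set $P\cap[X\uh n]$ lies in the two cylinders of step $e$. By \eqref{eq:rec}, $q_P(X\uh n)\leq2/|f_{\ell_e}|$. So the Wiener series of $P$ at $X$ is at most $\sum_e2^{-e}<\infty$.
\end{proof}

\section{The Dirichlet problem}

Fix $d\geq2$, and let $B(x,r)$ denote an open ball in $\R^d$. A set is \emph{effectively open} if it is the union of a computable sequence of rational balls. A \emph{domain} is a connected open set. A boundary point $x$ of a bounded domain is regular for the Dirichlet problem if and only if $G(y)\to0$ as $y\to x$. For this and the other classical facts used below, see \cite{AG,La}.

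\subsection*{A priori probability in $\R^d$}
A \emph{weight} is a nonnegative function $w$ on rational balls such that $\sum_iw(B_i)\leq1$ for every pairwise disjoint family. The left-c.e.\ weights can be listed effectively, by freezing any approximation that is about to violate this condition. So some left-c.e.\ weight $\M$ dominates all of them up to constant factors. With cylinders in place of balls, this is a familiar description of a priori probability. Define
\[
\M(x,r)=\sup\{\M(B)\colon\overline B\subseteq B(x,r)\},\qquad\Phi(x,r)=\int_0^r\M(x,\rho)\rho^{1-d}\,d\rho.
\]
Thus $\Phi$ plays the role of the tail of \eqref{eq:MR}, with $s=d-2$.

For a measure $\mu$, put $\operatorname{P}\mu(x)=\int_0^1\mu(B(x,\rho))\rho^{1-d}\,d\rho$. A point is \emph{energy random} if it is random for a compactly supported probability measure $\mu$ with $\int\operatorname{P}\mu\,d\mu<\infty$. By Fubini's theorem, this condition says that $\mu$ has finite Newtonian (or logarithmic) energy. Finally, $\cdim x=\liminf_n\mathrm K(Q_n(x))/n$, where $\mathrm K$ is prefix-free complexity and $Q_n(x)$ is the half-open dyadic cube of side $2^{-n}$ containing $x$.

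\begin{lem}\label{lem:M}\leavevmode
\begin{enumerate}
\item If $x$ is $\mu$-random, then $\M(x,r)\leq C\mu(B(x,4r))$ for all $r<1/2$.
\item If $x$ is energy random, then $\Phi(x,1)<\infty$.
\item If $\gamma<\cdim x$, then $\M(x,r)=O(r^\gamma)$ as $r\to0$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $U_k$ be the set of $y$ such that $\M(y,r)>2^k\mu(\overline B(y,3r))$ for some rational $r<1$. These sets are uniformly $\Sigma^0_1[\mu]$. By Vitali's lemma, any compact subset of $U_k$ is covered by the triples of finitely many disjoint witnessing balls. So $\mu(U_k)\leq2^{-k}$, and $x$ avoids some $U_k$. This gives (1).

If $\int\operatorname{P}\mu\,d\mu$ is less than an integer $a$, then the sets $\{\operatorname{P}\mu>a2^k\}$ form a $\mu$-test. So $\operatorname{P}\mu(x)<\infty$ for $\mu$-random $x$, and (2) follows from (1).

For a dyadic cube $Q$ of side $2^{-n}$, let $B_Q$ be the concentric ball of radius $2d\cdot2^{-n}$, and let $w(Q)=\sup\{\M(B)\colon B\subseteq B_Q\}$. For fixed $n$, the balls $B_Q$ split into $(4d)^d$ disjoint families, so $\sum_Qw(Q)\leq(4d)^d$. As $w$ is left-c.e., the coding theorem gives
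\[
\M(x,2^{-n})\leq w(Q_n(x))\leq C(n+1)^22^{-\mathrm K(Q_n(x))}.
\]
This proves (3).
\end{proof}

\subsection*{Capacity in a ball}
Fix a rational ball $W$ with Green kernel $G_W$. A compact $K\subseteq W$ has an equilibrium measure $\mu_K$ supported on $K$, with potential $h_K=\int G_W(\cdot,y)\,d\mu_K(y)$ and capacity $\Cp(K)=\mu_K(K)$. Put $u_K=1-h_K$. We use the following standard facts.
\begin{itemize}
\item The function $u_K$ takes values in $[0,1]$, is subharmonic in $W$ and harmonic off $K$, and tends to $1$ at $\partial W$. It decreases as $K$ grows.
\item It vanishes at each point where $K$ is not thin. This includes all of $K$ except a polar set, and polar sets are null for every equilibrium measure.
\item Capacity is monotone, and Choquet's inequality holds: $\Cp(K\cup L)+\Cp(K\cap L)\leq\Cp(K)+\Cp(L)$.
\item The least $G_W$-energy of a probability measure on $K$ is $1/\Cp(K)$. If $\Cp(K)>0$, then $\mu_K/\Cp(K)$ is the only minimizer.
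\end{itemize}
In particular, symmetry of $G_W$ gives
\begin{equation}\label{eq:recip}
\Cp(L)=\int h_K\,d\mu_L=\int h_L\,d\mu_K\qquad\text{for compact }L\subseteq K.
\end{equation}
For an open ball $B$, define $\delta(K,B)=\Cp(K)-\Cp(K\smallsetminus B)$. This increases with $B$.

\begin{lem}\label{lem:comp}
Let $K\subseteq W$ be a nonempty finite union of closed dyadic cubes. Then $u_K=0$ on $K$. Uniformly in $K$ and in a rational ball $B$, the measure $\mu_K$ is computable and $\delta(K,B)$ is left-c.e.
\end{lem}
\begin{proof}
By the cone condition, the interior of $K$ is not thin at any point of $K$. So $u_K=0$ on $K$.

The kernel $G_W$ is explicit, and energy is a lower semicomputable function of the measure. The probability measures on an effectively compact set $L\subseteq W$ form an effectively compact set. So the least energy is left-c.e., and $\Cp(L)$ is right-c.e. This applies to $K$ and to $K\smallsetminus B$.

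Next let compact sets $L_j$ exhaust the interior of $K$. The functions $h_{L_j}$ increase to a superharmonic function that equals $1$ on the interior of $K$, and hence on $K$ by non-thinness. By \eqref{eq:recip}, $\Cp(L_j)\to\Cp(K)$. Convolving $\mu_{L_j}$ with a small radial bump keeps its support in $K$. It does not increase the energy, since $G_W$ is superharmonic in each variable. The resulting density is a uniform limit of rational dyadic step functions on $K$, whose energies are computable. So $1/\Cp(K)$ is right-c.e., and $\Cp(K)$ is computable.

Finally, the probability measures on $K$ of energy at most $1/\Cp(K)$ form an effectively compact singleton. Its member is therefore computable.
\end{proof}

\begin{lem}\label{lem:packing2}
If $K_1\supseteq\dots\supseteq K_m$ are compact subsets of $W$ and $B_1,\dots,B_m$ are disjoint open balls, then $\sum_i\delta(K_i,B_i)\leq\Cp(K_1)$.
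\end{lem}
\begin{proof}
Let $L_i=\bigcup_{j\geq i}(K_j\cap\overline{B_j})$. The union of $K_i\smallsetminus B_i$ and $L_i$ is $K_i$, and their intersection contains $L_{i+1}$. By Choquet's inequality, $\delta(K_i,B_i)\leq\Cp(L_i)-\Cp(L_{i+1})$. Now sum over $i$.
\end{proof}

The next lemma replaces the telescoping sum in the proof of Theorem~\ref{thm:main}. Its first inequality is classical.

\begin{lem}\label{lem:local}
Let $K\subseteq W$ be compact, $u_K(x)=0$, and $\overline B(x,4r)\subseteq W$. If $|y-x|\leq r$, then
\begin{align}
u_K(y)&\leq C\int_0^{2r}\mu_K(B(x,\rho))\rho^{1-d}\,d\rho,\label{eq:linear}\\
u_K(y)^2&\leq C\int_0^{4r}\delta(K,B(x,\rho))\rho^{1-d}\,d\rho,\label{eq:square}
\end{align}
where $C$ depends only on $d$.
\end{lem}
\begin{proof}
Let $a(\rho)$ be the mean of $u_K$ on $\partial B(x,\rho)$, and let $m(\rho)=\mu_K(B(x,\rho))$. Since $u_K(x)=0$, Jensen's formula reads
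\begin{equation}\label{eq:jensen}
a(R)=c_d\int_0^Rm(\rho)\rho^{1-d}\,d\rho.
\end{equation}
A subharmonic function is bounded by its Poisson integral, so $u_K(y)\leq Ca(2r)$. This proves \eqref{eq:linear}.

For $\rho\leq2r$, let $L=K\smallsetminus B(x,2\rho)$. The function $u_L$ is nonnegative and harmonic in $B(x,2\rho)$, and $u_L\geq u_K$. The mean value property gives $u_L(x)\geq a(\rho)$. By Harnack's inequality, $u_L\geq c\,a(\rho)$ on $B(x,\rho)$. Hence by \eqref{eq:recip},
\[
\delta(K,B(x,2\rho))=\int u_L\,d\mu_K\geq c\,a(\rho)m(\rho).
\]
By \eqref{eq:jensen}, $a(2r)^2=2c_d\int_0^{2r}a(\rho)m(\rho)\rho^{1-d}\,d\rho$, and \eqref{eq:square} follows.
\end{proof}

\begin{lem}\label{lem:compare}
Let $G$ be the Green function of a bounded domain $D$, with pole outside $\overline W$. Suppose that compact sets $K_t\subseteq W$ decrease to a set disjoint from $D$. Then $G\leq C\sup_tu_{K_t}$ on $D\cap W$.
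\end{lem}
\begin{proof}
Let $C$ bound $G$ on $D\cap\overline W$. Let $G'\leq G$ be the Green function of a smooth domain $D'$ that contains the pole and has closure in $D$. For large $t$, the set $K_t$ misses $\overline{D'}$. The maximum principle on $D'\cap W$ then gives $G'\leq Cu_{K_t}$. Finally, $G$ is the supremum of such functions $G'$.
\end{proof}

\begin{thm}\label{thm:green}
Let $D\subseteq\R^d$ be a bounded effectively open domain. There are $C$ and $r_0>0$ such that, for all $x\in\partial D$ and $y\in D$ with $|y-x|<r_0$,
\[
G(y)^2\leq C\,\Phi(x,8|y-x|).
\]
\end{thm}
\begin{proof}
Write $\frac12W$ for the ball concentric with $W$ of half the radius. We can cover $\partial D$ by finitely many balls $\frac12W$, each meeting $\partial D$, with $W$ rational and the pole outside $\overline W$. It suffices to treat one of them.

The set $K=\overline{\frac12W}\smallsetminus D$ is effectively compact. So it is the intersection of a computable decreasing sequence of finite unions of closed dyadic cubes $K_t\subseteq W$. By Lemmas~\ref{lem:comp} and~\ref{lem:packing2}, the function $B\mapsto\sup_t\delta(K_t,B)$ is a constant multiple of a left-c.e.\ weight. Choosing a rational ball $B\supseteq B(x,\rho)$ with closure in $B(x,2\rho)$, we get
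\[
\delta(K_t,B(x,\rho))\leq C\,\M(x,2\rho)
\]
for all $t$, $x$, and $\rho$. If $x\in\partial D\cap\frac12W$, then $u_{K_t}(x)=0$. So \eqref{eq:square} gives $u_{K_t}(y)^2\leq C\Phi(x,8|y-x|)$ for small $|y-x|$, uniformly in $t$ and $x$. Now apply Lemma~\ref{lem:compare}.
\end{proof}

Together with Lemma~\ref{lem:M}(2), this proves part (1) of Theorem~\ref{thm:euclid}. If $d-2<\gamma<\cdim x$, then Lemma~\ref{lem:M}(3) gives $\Phi(x,r)=O(r^{\gamma-d+2})$. This proves part (2).

\section{Applications and examples}

\subsection*{Turing incomplete points}
At a point that does not compute $\emptyset'$, the square disappears, provided that we have a computable bound on $\Phi$. The proof uses the timing argument of Franklin and Ng \cite{FN} for difference tests.

\begin{thm}
Let $D$ be a bounded effectively open domain, and suppose that $x\in\partial D$ does not compute $\emptyset'$. Let $b\colon\omega\to\mathbb Q^{>0}$ be computable from $x$, with $\Phi(x,2^{-n})\leq b(n)$ for all $n$. Then there is a $C$ such that, for all large $n$, we have $G(y)\leq Cb(n)$ whenever $y\in D$ and $|y-x|\leq2^{-n-1}$.
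\end{thm}
\begin{proof}
Take $W$ and $K_t$ as in the proof of Theorem~\ref{thm:green}, with $x\in\frac12W$. Consider only those $n$ with $\overline B(x,2^{-n+1})\subseteq W$, and let
\[
a_t(n)=\int_0^{2^{-n}}\mu_{K_t}(B(x,\rho))\rho^{1-d}\,d\rho.
\]
These numbers are uniformly left-c.e.\ in $x$. By \eqref{eq:jensen} they are multiples of spherical means of $u_{K_t}$, so they are nondecreasing in $t$. By \eqref{eq:linear} and Lemma~\ref{lem:compare}, it is enough to show that $a_t(n)/b(n)$ is bounded.

Suppose not. Then $x$ computes functions $t(k)$ and $n(k)$ with $a_{t(k)}(n(k))>4^kb(n(k))$. For $k\in\emptyset'$, let $s_k$ be the stage at which $k$ enters. Since $x$ does not compute $\emptyset'$, we have $s_k>t(k)$ for infinitely many $k\in\emptyset'$. On the other hand,
\[
B\mapsto\sum_{k\in\emptyset'}2^{-k}\mu_{K_{s_k}}(B)
\]
is a constant multiple of a left-c.e.\ weight. So $\mu_{K_{s_k}}(B(x,\rho))\leq C2^k\M(x,\rho)$, and therefore $a_{s_k}(n)\leq C2^kb(n)$ for all $n$. This is a contradiction for large $k$ with $s_k>t(k)$.
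\end{proof}

Part (3) of Theorem~\ref{thm:euclid} follows. For rational $\gamma$ with $d-2<\gamma<\cdim x$, take $b(n)$ to be a computable rational approximation to a large multiple of $2^{-(\gamma-d+2)n}$.

\begin{rem}
If $x$ is Martin-L\"of random for Lebesgue measure, then $\Phi(x,r)=O(r^2)$ by Lemma~\ref{lem:M}(1). So $G$ vanishes at least linearly at every random boundary point, and at least quadratically at every incomplete one. Linear decay does occur. Remove $[\Omega,1]\times[0,1]^{d-1}$ from a large ball, where $\Omega\in(0,1)$ is left-c.e.\ and random, and let $x$ be a random point of the face $x_1=\Omega$. Hopf's lemma gives $G(x-re_1)\geq cr$. Here the two sides of Theorem~\ref{thm:green} are comparable at every small scale.
\end{rem}

\subsection*{The exponent is sharp}
We need a standard barrier estimate, for the three cones
\[
F_1=\{y_1\geq0\},\qquad F_{1/2}=\{y_1\geq0,\ y_2=0\},\qquad F_0=\{y_1=y_2=0\}.
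\]

\begin{lem}\label{lem:barrier}
For $\kappa\in\{0,1/2,1\}$ and $\varepsilon>0$, there are $A>1$ and $c>0$ with the following property. If $0<Ar\leq R$ and $v$ is positive and harmonic on $\{y\colon|y|<2R,\ \dist(y,F_\kappa)>r\}$, then
\[
v(-Are_1)\geq c\,(r/R)^{\kappa+\varepsilon}\,v(-Re_1).
\]
\end{lem}
\begin{proof}
Let $S$ be the unit sphere. The set $S\smallsetminus F_\kappa$ is connected, and its principal Dirichlet eigenvalue is $\kappa(\kappa+d-2)$. The eigenfunction is $-y_1$ for $\kappa=1$, and $\operatorname{Re}\sqrt{-y_1+iy_2}$ for $\kappa=1/2$. It is constant for $\kappa=0$, because $S\cap F_0$ has capacity zero in $S$.

Assume first that $(d,\kappa)\neq(2,0)$. By exhaustion, there is a smooth domain $\Sigma\ni-e_1$, compactly contained in $S\smallsetminus F_\kappa$, with principal eigenvalue $\ell(\ell+d-2)$ for some $0<\ell<\kappa+\varepsilon$. Let $\varphi$ be its positive eigenfunction, with maximum $1$. Put $\eta=\dist(\Sigma,F_\kappa)$, $A=4/\eta$, and $a=2r/\eta$. The function
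\[
\psi(y)=R^{-\ell}\bigl(|y|^\ell-a^{2\ell+d-2}|y|^{-\ell-d+2}\bigr)\varphi(y/|y|)
\]
is harmonic and at most $1$ on the truncated cone $\{a<|y|<R,\ y/|y|\in\Sigma\}$. It vanishes on the boundary, except on the outer cap. The closure of this cone lies in the domain of $v$, and Harnack's inequality gives $v\geq c\,v(-Re_1)$ on the outer cap. So $v\geq c\,v(-Re_1)\psi$ throughout. Evaluate at $-2ae_1=-Are_1$.

If $(d,\kappa)=(2,0)$, argue in the same way with $\Sigma=S$ and $\psi(y)=\log(|y|/a)/\log(R/a)$.
\end{proof}

\begin{proof}[Proof of the last assertion of Theorem~\ref{thm:euclid}]
Write $\alpha=d-2+\gamma$ (Case~I) or $\alpha=d-1+\gamma$ (Case~II), where $\gamma\in[0,1]$. Choose computable integers $0=n_0<m_1<n_1<m_2<\cdots$ such that
\[
n_k-m_k\to\infty,\qquad n_{k-1}/m_k\to0,\qquad m_k/n_k\to\gamma.
\]
Let $E\subseteq[0,1]$ consist of the reals whose $j$th binary digit is $0$ whenever $m_k<j\leq n_k$ for some $k$. The remaining, free, positions have lower density $\gamma$. Let $\pi\colon2^\omega\to E$ write its argument into the free positions. This map is computable and increasing.

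Take $\Omega$, $Z$, and $z\in(0,1)^{d-2}$ jointly Martin-L\"of random, with $\Omega$ left-c.e. We identify $\Omega$ with its binary expansion. Define
\begin{align*}
\text{I:}\quad&K=(E\cap[\pi(\Omega),1])\times\{0\}\times[0,1]^{d-2},&x&=(\pi(\Omega),0,z),\\
\text{II:}\quad&K=[\Omega,1]\times E\times[0,1]^{d-2},&x&=(\Omega,\pi(Z),z).
\end{align*}
In both cases $D=B(0,2d)\smallsetminus K$ is an effectively open domain and $x\in\partial D$. Up to $O(\log n)$, the complexity of $Q_n(x)$ is the number of random digits it contains. So $\cdim x=\alpha$.

Let $\kappa=0$ in Case~I and $\kappa=1/2$ in Case~II, and fix $\varepsilon>0$. Since $K\subseteq x+F_{\kappa+1/2}$, Lemma~\ref{lem:barrier} with a small fixed outer radius gives
\[
G(x-te_1)\geq c\,t^{\kappa+1/2+\varepsilon}\qquad\text{for all small }t>0.
\]
Now let $R=2^{-m_k}/8$ and $r=2^{-n_k}$, with $k$ large. Any two points of $E$ are at distance at most $r$ or at least $8R-r$. So $K\cap B(x,2R)$ lies within distance $r$ of $x+F_\kappa$. A second application of the lemma gives
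\[
G(x-Are_1)\geq c\,(r/R)^{\kappa+\varepsilon}R^{\kappa+1/2+\varepsilon}=c\,r^{\kappa+\varepsilon}R^{1/2}.
\]
As $R=r^{\gamma+o(1)}$ and $\varepsilon$ is arbitrary, $\beta(D,x)\leq\kappa+\gamma/2=(\alpha-d+2)/2$. The reverse inequality is part (2).
\end{proof}

\subsection*{Nested families of domains}
Lemma~\ref{lem:packing2} has a consequence that does not mention computability.

\begin{cor}\label{cor:nested}
Let $\mathcal D$ be any family of bounded domains in $\R^d$ that is linearly ordered by inclusion, and let $\beta\geq0$. Let $H$ be the set of $x$ such that, for some $D\in\mathcal D$, the point $x$ is a regular boundary point of $D$ and $\beta(D,x)\leq\beta$. Then $H$ has Hausdorff dimension at most $d-2+2\beta$.
\end{cor}
\begin{proof}
Fix $\gamma>d-2+2\beta$. For a rational ball $W$, put $K_D=\overline{\frac12W}\smallsetminus D$ and $w(B)=\sup_{D\in\mathcal D}\delta(K_D,B)$. By Lemma~\ref{lem:packing2}, the sums of $w$ over disjoint families of balls are bounded. Let $H_W$ be the set of $x\in W$ such that $w(B(x,\rho))>\rho^\gamma$ for arbitrarily small $\rho$. By the $5r$-covering lemma, $H_W$ has finite $\gamma$-dimensional Hausdorff measure.

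Suppose that $D$ witnesses $x\in H$. Choose $W$ with $x\in\frac12W$ and with the pole of $D$ outside $\overline W$. Since $x$ is regular, $K_D$ is not thin at $x$, so $u_{K_D}(x)=0$. If $x\notin H_W$, then \eqref{eq:square} and Lemma~\ref{lem:compare} give $\beta(D,x)\geq(\gamma-d+2)/2>\beta$, a contradiction. So $H$ is covered by the countably many sets $H_W$.
\end{proof}

For a single domain, the same argument with $w=\mu_{K_D}$ and \eqref{eq:linear} gives the familiar bound $d-2+\beta$. That bound fails for families. The domains $B(0,2d)\smallsetminus([\theta,1]\times[0,1]^{d-1})$, for $0<\theta<1$, have boundary points of exponent $1$ that fill an open cube.

\end{document}
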